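# Coincidence of CVaR, VaR, and variance optimization for independent instruments

Claude

*Autonomous unpublished manuscript*

For normal returns, minimizing conditional value-at-risk (CVaR), value-at-risk (VaR), or variance at a given expected return produces the same portfolio. A converse is proved that uses only one probability level and a market of fixed finite size. The instruments are assumed to be independent, with densities and moments of all orders, and one of the densities is assumed to be smooth and positive near its VaR. Cash can be borrowed and lent. With three or more instruments, the three problems agree for all expected returns only if the returns are normal. With seven or more, agreement of the VaR and variance problems alone forces normality, except at a countable dense set of levels given by zeros of Hermite polynomials. At those levels a single instrument can be nonnormal, and its possible densities are determined. At most one exceptional level is rational. Partial results are obtained for CVaR alone.

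## 1. INTRODUCTION

Rockafellar and Uryasev (2000, Proposition 1) showed that the minimum CVaR, minimum VaR, and minimum variance portfolios coincide when returns are normal and the constraint on expected return is active. They used this fact as a benchmark for their method. This paper asks what the coincidence says about the returns. If the three problems agree at one probability level β, must independent instruments be normal?

For dependent instruments the answer is negative, since the coincidence extends to elliptical distributions (see Embrechts *et al*. 2002). The classical converse statements use much more than one level. Pólya (1923) and Chamberlain (1983) start from the entire distributions of linear combinations, and Letac (1981) starts from the distribution of the direction of the random vector. Bobkov and Houdré (1999) and Kwapień *et al*. (1996) characterize normality through half-spaces, but at all thresholds.

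The closest result known to us is that of Braverman (1985); see also Bryc (1995, Chapter 4). Three independent, identically distributed variables are normal if one absolute moment of their linear combinations, not of even integer order, depends only on the Euclidean norm of the coefficients. That argument rests on the homogeneity of power functions, which has no counterpart for a nonzero quantile.

The contribution of this paper is a converse at one level, under the regularity assumptions stated in Section 2:

- with three instruments, VaR and CVaR together characterize normality;
- with seven instruments, VaR alone does so, apart from an explicit family of exceptions.

The numbers three and seven depend neither on β nor on the distributions. In particular, they do not depend on how many moments the returns share with the normal distribution. The main device for the second result is to expand the risk in small positions and then give these positions complex values whose squares sum to zero.

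Hermite polynomials enter as in the expansions of Cornish and Fisher (1938). Exceptional parameters of a similar kind occur in the theorem of Ungar (1954) on integrals over spherical caps.

## 2. DESCRIPTION OF THE APPROACH

Let $y=(y_1,\dots,y_n)$ be the vector of returns, with mean $m$. Choose units so that each $y_j$ has variance 1, and put $L_j=m_j-y_j$. The loss of a portfolio $x$ is
$$f(x,y)=-x^{\mathsf T}y=\mu(x)+x^{\mathsf T}L,\qquad \mu(x)=-x^{\mathsf T}m .$$
Fix $\beta\in(\tfrac12,1)$. We use two assumptions.

**(A1)** The $L_j$ are independent and have densities and moments of all orders.

**(A2)** The density of $L_1$ is positive and infinitely differentiable near the β-VaR of $L_1$.

Write $\alpha_\beta(x)$ and $\phi_\beta(x)$ for the β-VaR and β-CVaR of the loss. By Theorem 1 of Rockafellar and Uryasev (2000),
$$(1-\beta)\phi_\beta(x)=\min_\alpha\big\{(1-\beta)\alpha+E[f(x,y)-\alpha]^+\big\},\tag{1}$$
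and the minimum is attained wherever $P(f(x,y)\le\alpha)=\beta$. The three criteria, measured from the mean, are
$$r_1(x)=\phi_\beta(x)-\mu(x),\qquad r_2(x)=\alpha_\beta(x)-\mu(x),\qquad r_3(x)=\sigma(x)=|x|.$$
They do not depend on $m$. The notation $x>0$ means that every component is positive.

Let $\gamma$ and $\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(\beta)$. The Hermite polynomials are defined by $\gamma H_N=(-1)^N\gamma^{(N)}$. They satisfy
$$H_{N+1}(u)=uH_N(u)-NH_{N-1}(u),\tag{2}$$
so consecutive ones have no common zero. Schur (1929, 1931) proved that $H_{2l}(u)$ for $l\ge2$, and $H_{2l+1}(u)/u$ for $l\ge1$, are irreducible over the rationals. Consequently,
$$\text{distinct Hermite polynomials have no common nonzero zero.}\tag{3}$$

**THEOREM 1** *Assume (A1), (A2), and $n\ge3$. There are constants $c,c'$ such that*
$$\alpha_\beta(x)=\mu(x)+c\,\sigma(x)\quad\text{and}\quad\phi_\beta(x)=\mu(x)+c'\sigma(x)\qquad\text{for all }x>0$$
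*if and only if all the $L_j$ are normal.*

**THEOREM 2** *Assume (A1), (A2), and $n\ge7$. There is a constant $c>0$ such that*
$$\alpha_\beta(x)=\mu(x)+c\,\sigma(x)\qquad\text{for all }x>0$$
*if and only if one of the following holds:*

*(a) all the $L_j$ are normal;*

*(b) $H_{k-1}(z)=0$ for an even $k\ge4$, one of the $L_j$ has density $\gamma(u)[1+\varepsilon H_k(u)]$ with $\varepsilon>0$, and all the others are normal.*

*In both cases $c=z$.*

The theorems are proved in the Appendix. We call β *exceptional* if $z$ is a zero of a Hermite polynomial of odd degree. Case (b) occurs at every such level, since $1+\varepsilon H_k$ is positive for even $k$ and small $\varepsilon>0$. The exceptional levels are countable, and they are dense because the spacing of Hermite zeros tends to zero on bounded intervals (see Szegő 1975). Table 1 lists the first few.

TABLE 1. Exceptional levels with $k\le6$.

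| $k$ | $z$ | β |
|---|---|---|
| 4 | 1.7321 | 0.9584 |
| 6 | 1.3556 | 0.9124 |
| 6 | 2.8570 | 0.9979 |

Suppose that $L_j$ is the nonnormal variable in case (b). For $|x|=1$, the density of $x^{\mathsf T}L$ is $\gamma[1+\varepsilon x_j^kH_k]$. Integrating it and using (1) gives
$$r_2(x)=z,\qquad r_1(x)=\frac{\gamma(z)}{1-\beta}\big[1+\varepsilon x_j^kH_{k-2}(z)\big].\tag{4}$$
For example, take $k=4$ and $\varepsilon=1/6$. The nonnormal instrument has excess kurtosis 4, and its CVaR, measured from the mean, exceeds the normal value by one third. Nevertheless, the normal formula gives the exact VaR of every portfolio.

An assumption such as independence cannot be avoided, even for a conclusion of ellipticity. Add to the standard normal density on $\mathbb R^n$ a small smooth nonradial function, supported inside the ball of radius $z$, whose moments of order at most two vanish. This changes none of $r_1,r_2,r_3$.

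## 3. AN APPLICATION TO PORTFOLIO OPTIMIZATION

Suppose that cash can be borrowed or lent at zero return, so that the budget equation only determines the cash position. For a target $R>0$, the feasible set with an active return constraint is
$$X=\{x\ge0:\ \mu(x)=-R\}.$$
The three problems are

(P1) minimize $\phi_\beta(x)$ over $x\in X$;

(P2) minimize $\alpha_\beta(x)$ over $x\in X$;

(P3) minimize $\sigma^2(x)$ over $x\in X$.

For a single vector of expected returns their solutions can coincide by accident, for instance through symmetry. We therefore say that two problems *agree* if, with the distribution of $L$ fixed, they have the same solution set for every $m\in\mathbb R^n$ and $R>0$. Normal returns have this property.

**PROPOSITION 1** *Assume (A1) and $n\ge2$. If two of the problems agree, then the corresponding functions $r_i$ are proportional on $x>0$. If one of the two is (P3), the constant of proportionality is positive.*

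*Proof.* One of the two functions, say $r$, is $r_1$ or $r_3$. It is convex, positively homogeneous, and positive away from 0. Call the other function $\tilde r$, and put $\lambda=\tilde r/r$.

Given $x>0$, choose a subgradient $m$ of $r$ at $x$ and let $R=m^{\mathsf T}x=r(x)$. Then $x$ minimizes $r$ on $X$, and hence also $\tilde r$. By homogeneity, $\tilde r(x')\ge\lambda(x)\,m^{\mathsf T}x'$ whenever $x'>0$ and $m^{\mathsf T}x'>0$.

On a fixed segment in the open orthant, the functions $\lambda$ and $1/r$ and the subgradients of $r$ are bounded. For nearby points $x,x'$ of the segment, with subgradients $m,m'$, we therefore have
$$\lambda(x)-\lambda(x')\le C\,[r(x')-m^{\mathsf T}x']\le C\,(m'-m)^{\mathsf T}(x'-x).$$
Divide the segment into $N$ equal parts and add these inequalities. The right sides telescope to $O(1/N)$. The same holds in the reverse direction, so $\lambda$ is constant.

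If $r=r_3$, then $x$ is the only minimizer on $X$, which rules out $\lambda\le0$. □

Combining this with Theorems 1 and 2 and formula (4) answers the question of Section 1.

**COROLLARY 1** *Assume (A1) and (A2). For $n\ge3$, all three problems agree if and only if the returns are normal. For $n\ge7$, (P2) and (P3) agree if and only if (a) or (b) of Theorem 2 holds.*

Case (b) cannot occur when the $L_j$ are identically distributed. It is also rare among the levels used in practice, which are rational.

**PROPOSITION 2** *There is at most one rational $\beta\in(\frac12,1)$ for which $\Phi^{-1}(\beta)$ is a zero of a Hermite polynomial.*

*Proof.* Suppose that $z_1>z_2>0$ are algebraic and that $\Phi(z_1)$ and $\Phi(z_2)$ are rational. Put
$$e_i(w)=e^{-z_i^2w/2},\qquad f_i(w)=\int_0^{z_i}e^{-wt^2/2}\,dt .$$
Then $f_1(1)/f_2(1)$ is rational. These four functions are E-functions in the sense of Siegel, and they satisfy $2e_i'=-z_i^2e_i$ and $2wf_i'=z_ie_i-f_i$.

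They are linearly independent over $\mathbb C(w)$. Indeed, as $w\to-\infty$, the functions $e_2,f_2$ are exponentially smaller than $e_1$. Moreover, $f_i/e_i$ has the divergent asymptotic expansion $\sum_{N\ge0}(2N-1)!!\,z_i^{-2N-1}|w|^{-N-1}$, which no rational function has. In any linear relation, the coefficients of $e_1,f_1$ must therefore vanish, and then so must those of $e_2,f_2$.

Beukers (2006) proved that if E-functions solve a first-order homogeneous linear system over $\overline{\mathbb Q}(w)$ and are linearly independent over that field, then their values at any nonzero algebraic nonsingular point are linearly independent over $\overline{\mathbb Q}$. At $w=1$ this is a contradiction. □

For CVaR alone, we obtain a weaker conclusion in a market of fixed size.

**PROPOSITION 3** *Assume (A1), (A2), and $n\ge5$, with the $L_j$ identically distributed. If (P1) and (P3) agree, then the skewness and excess kurtosis of the $L_j$ vanish.*

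*Proof.* Put $h(a)=(1-\beta)a+E[L_1-a]^+$ and $U=s_2L_2+\dots+s_5L_5$. By (1), Proposition 1, and continuity,
$$\min_a Eh(a-U)=C\sqrt{1+s^{\mathsf T}s}\qquad(s\ge0),$$
with $C>0$. Divide $h$ by $C$.

The convex function $h$ has a nondegenerate minimum at the VaR of $L_1$. Taylor expansion there shows that the left side has an asymptotic expansion in $s$. This expansion is the critical value $\Gamma$ of the formal series
$$\exp\Big(\tfrac12\tau\partial_a^2+\sum_{j\ge3}\theta_j\partial_a^j\Big)h,$$
evaluated at $\tau=\sum_i s_i^2$ and $\theta_j=(-1)^j\kappa_j\sum_i s_i^j/j!$, where the $\kappa_j$ are the cumulants of $L_1$.

Products of at most four power sums in four variables are linearly independent. Hence, if $\kappa_k\ne0$, the coefficients of $\tau^l\theta_k^p$ in $\Gamma$ and in $\sqrt{1+\tau}$ are equal whenever $2l+kp\le8$.

Let $w_j(\tau)$ be the $j$th derivative of $\exp(\frac12\tau\partial_a^2)h$ at its critical point, and put $t=1+\tau$. Implicit differentiation at $\theta=0$ gives
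$$2\Gamma_\tau=w_2,\quad \Gamma_{\theta_k}=w_k,\quad \Gamma_{\theta_k\theta_k}=w_{2k}-\frac{w_{k+1}^2}{w_2},\quad w_{j+2}=2w_j'+\frac{w_3}{w_2}\,w_{j+1}.$$
If $\kappa_k\ne0$ for $k=3$ or $k=4$, it follows that
$$w_2=t^{-1/2}+O(\tau^4),\qquad w_k=O(\tau^3),\qquad w_{2k}(0)=w_{k+1}(0)^2.$$

For $k=3$, the recursion gives $w_4=-t^{-3/2}+O(\tau^3)$ and $w_6(0)=3$. This contradicts $w_6(0)=w_4(0)^2=1$.

For $k=4$, it gives successively
$$w_3=\pm t^{-1}+O(\tau^3),\qquad w_5=\mp2t^{-2}+O(\tau^2),\qquad w_6=-2t^{-5/2}+O(\tau^2),$$
and then $w_7(0)=\pm6$ and $w_8(0)=16$. This contradicts $w_8(0)=w_5(0)^2=4$. □

## 4. AN APPLICATION TO HEDGING

A hedge with one instrument involves a market with $n=2$, and there Theorem 2 fails. Let two independent losses have density $\gamma(1+\varepsilon H_2)$, where $0<\varepsilon<1$; their common variance is immaterial. A combination with $|x|=1$ has density $\gamma(1+\varepsilon H_2+\varepsilon^2x_1^2x_2^2H_4)$. Since $H_3(\sqrt3)=0$, its VaR equals $\sqrt3$ at the level
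$$\beta=\Phi(\sqrt3)-\varepsilon\sqrt3\,\gamma(\sqrt3).$$
Thus (P2) and (P3) agree for a nonnormal pair at every level between 0.81 and 0.95, inclusive.

More can be said when one instrument is known to be normal. The next result covers every pair of criteria and supplies the last step in the proof of Theorem 2.

**PROPOSITION 4** *Assume (A1), with $L_1$ normal, and suppose that two of $r_1,r_2,r_3$ are proportional on $x>0$. Then at most one $L_j$ is nonnormal, and none is unless $z$ is a zero of a Hermite polynomial. If the two functions are $r_2$ and $r_3$, then (a) or (b) of Theorem 2 holds.*

*Proof.* Let $S$ be a combination of $L_2,\dots,L_n$ with nonnegative coefficients and variance 1. Put $a_N=EH_N(S)/N!$, so that $a_1=a_2=0$ and, as formal series, $Ee^{tS}=e^{t^2/2}\sum a_Nt^N$.

Let $S_\rho=\sqrt{1-\rho^2}\,L_1+\rho S$. Since $S$ has all moments, the two functions below are smooth in $(\rho,u)$ for $|\rho|<1$. By Mehler's formula, their Taylor series in $\rho$ are
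$$P(S_\rho\le u)\sim\Phi(u)-\gamma(u)\sum_{N\ge3}a_NH_{N-1}(u)\rho^N,\tag{5}$$
$$E[S_\rho-u]^+\sim E[L_1-u]^++\gamma(u)\sum_{N\ge3}a_NH_{N-2}(u)\rho^N .$$

Divide the VaR and CVaR of $S_\rho$ by their values at $\rho=0$. By the implicit function theorem and (1), the coefficients of $\rho^N$ in the two quotients are $a_NH_{N-1}(z)/z$ and $a_NH_{N-2}(z)$, plus polynomials in $a_3,\dots,a_{N-1}$. These polynomials depend only on β, and they have weight $N$ when $a_j$ is given weight $j$.

By hypothesis and continuity, for $\rho\ge0$ either one quotient is identically 1 or the two are equal. Using (2) in the last case, we get
$$a_NH_{N-i}(z)=Q_N(a_3,\dots,a_{N-1})\qquad(N\ge3).\tag{6}$$
Here $Q_N$ has weight $N$ and does not depend on $S$. The index is $i=1,2,3$ for the pairs $(r_2,r_3)$, $(r_1,r_3)$, $(r_1,r_2)$, respectively.

If $z$ is not a Hermite zero, (6) gives $a_N=0$ for all $N\ge1$, and $S$ is normal. Otherwise, by (3), there is exactly one $k\ge3$ with $H_{k-i}(z)=0$. Then (6) gives
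$$\sum a_Nt^N=\Theta(a_kt^k)$$
for a series $\Theta(u)=1+u+\cdots$ that does not depend on $S$.

Suppose that two instruments are nonnormal, so that both have $a_k\ne0$. Applying the last formula to their combinations yields $\Theta(u)\Theta(v)=\Theta(u+v)$, whence $\Theta=\exp$. Each of the two then has moment generating function $\exp(t^2/2+a_kt^k)$. This contradicts the theorem of Marcinkiewicz (1939) that the exponential of a polynomial of degree above two is not a characteristic function.

For the pair $(r_2,r_3)$ we have $P(S_\rho\le z)=\beta$, so (5) gives $a_NH_{N-1}(z)=0$ for every $N\ge3$. A nonnormal instrument therefore has moment generating function $e^{t^2/2}(1+\varepsilon t^k)$ and density $\gamma(1+\varepsilon H_k)$. Nonnegativity forces $k$ to be even and $\varepsilon$ to be positive. □

**COROLLARY 2** *Let $L_1,L_2,\dots$ be identically distributed and satisfy (A1). If a fixed pair of the problems agrees for every $n$, then the $L_j$ are normal.*

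*Proof.* Take positive positions $x_1,x_2$ in $L_1,L_2$ and positive positions $x_0/\sqrt N$ in $N$ further instruments. As $N\to\infty$, the centered loss converges in distribution to $x_0G+x_1L_1+x_2L_2$, where $G$ is an independent standard normal variable. The variances are bounded and the limit has a positive density, so VaR and CVaR converge. The proportionality given by Proposition 1 thus passes to the market $(G,L_1,L_2)$. By Proposition 4, one of $L_1,L_2$ is normal. □

## 5. CONCLUDING REMARKS

Under (A1) and (A2), the coincidence of the three optimization problems at a single level characterizes normal returns as soon as there are three instruments. With seven instruments, the markets in which VaR is the mean plus a fixed positive multiple of the standard deviation have been completely determined.

Several questions remain. We do not know whether Theorem 1 holds for $n=2$, or Theorem 2 for $3\le n\le6$. Proposition 2 does not exclude any particular rational level. Finally, we have not obtained a full analogue of Theorem 2 for CVaR alone. In that case the threshold in (1) is an unknown function of the portfolio, and the equations used in the Appendix are no longer linear.

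## APPENDIX

Both proofs use identities between formal power series. The *order* of a nonzero series is the degree of its lowest term. Put
$$\delta(\tau)=c\big(\sqrt{1+\tau}-1\big).$$
For $J\subset\{2,\dots,n\}$, let $s=(s_j)_{j\in J}$ and $U=\sum_{j\in J}s_jL_j$. For a formal series $g=\sum g_Na^N$ with complex coefficients, define
$$T_Jg=\sum_{N\ge0}g_N\,E\big(\delta(s^{\mathsf T}s)-U\big)^N.\tag{7}$$
The $N$th term has order at least $N$ in $s$, so this is a well-defined formal series.

Suppose that $r_2(x)=c|x|$ for $x>0$. Then $P(x^{\mathsf T}L\le c|x|)=\beta$, and by continuity this holds for all nonzero $x\ge0$. By (A2), $c$ is the VaR of $L_1$. The function
$$h(a)=(1-\beta)(c+a)+E[L_1-c-a]^+$$
is therefore smooth near 0, with $h'(a)=P(L_1\le c+a)-\beta$ and $h''(0)>0$.

The portfolio with centered loss $L_1+U$ gives $Eh'(\delta(s^{\mathsf T}s)-U)=0$ for $s\ge0$. If also $r_1(x)=c'|x|$, then (1) gives $Eh(\delta(s^{\mathsf T}s)-U)=C\sqrt{1+s^{\mathsf T}s}$, where $C=(1-\beta)c'>0$.

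Both $h$ and $h'$ grow at most linearly. Their Taylor remainders of degree $N$ are thus $O(|a|^{N+1})$ on the whole line, and by (A1) we may expand under the expectation. Identifying $h$ with its Taylor series, we obtain
$$T_Jh'=0\tag{8}$$
and, under the additional hypothesis on $r_1$,
$$T_Jh=C\sqrt{1+s^{\mathsf T}s}.\tag{9}$$

*Proof of Theorem 1.* Sufficiency is clear. For necessity, take $J=\{2,3\}$ and suppose that $L_2,L_3$ are not both normal. The normal distribution is determined by its moments, so there is a least $k\ge3$ for which the $k$th moment of $L_2$ or $L_3$ differs from the normal one.

Let $T^0$ be the operator (7) with $L_2,L_3$ replaced by standard normal variables. The difference $T_Jg-T^0g$ involves only the $g_N$ with $N\ge k$. Its part of degree $k$ is
$$(-1)^kg_k\,(d_2s_2^k+d_3s_3^k),\qquad (d_2,d_3)\ne(0,0).$$
The polynomial in parentheses is not a function of $s^{\mathsf T}s$, whereas $T^0g$ is a series in $s^{\mathsf T}s$. Hence (8) and (9) imply
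$$h^{(k)}(0)=h^{(k+1)}(0)=0.\tag{10}$$

Let $G$ be standard normal, and put
$$\bar h(a)=\frac{C}{\gamma(c)}\Big\{(1-\Phi(c))(c+a)+E[G-c-a]^+\Big\}.$$
Direct calculation gives $T^0\bar h'=0$ and $T^0\bar h=C\sqrt{1+s^{\mathsf T}s}$. By (8)–(10), the series $e=h-\bar h$ therefore has the following property: $T^0e$ has no terms of degree below $k+2$, and $T^0e'$ has none of degree below $k+1$.

If a series has even order, then $T^0$ preserves that order. Apply this to $e$ if its order is even, and to $e'$ if the order of $e$ is odd. In either case, $e$ has no terms of degree below $k+2$.

Since $\bar h^{(N)}(0)=(-1)^NCH_{N-2}(c)$ for $N\ge2$, equation (10) now gives $H_{k-2}(c)=H_{k-1}(c)=0$. This is impossible by (2).

The same argument applies to every pair among $L_2,\dots,L_n$, so all of these are normal. In particular, $L_2$ satisfies (A2). Exchanging the roles of $L_1$ and $L_2$ shows that $L_1$ is normal as well. □

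For Theorem 2 only (8) is available. From now on $c>0$. We write $V_J$ for the kernel of $T_J$, and $M_j(t)=\sum_N EL_j^N\,t^N/N!$ for the formal moment series of $L_j$.

**LEMMA 1** *If $J$ has three elements and some $L_j$ with $j\in J$ is nonnormal, then $V_J$ is finite-dimensional.*

*Proof.* Take $J=\{2,3,4\}$, and let $g\in V_J$ have order $d$. The terms of degree $d$ in (7) give $EU^d=0$ identically in $s$. Thus $d$ is odd. Since even moments are positive, the coefficients of $s_j^ls_{j'}^{d-l}$ show that $EL_j^l=0$ for all odd $l\le d$.

The terms of degree $d+1$ give
$$g_{d+1}\,EU^{d+1}+\tfrac12\,c\,d\,g_d\,(s^{\mathsf T}s)\,EU^{d-1}=0.\tag{11}$$
Write $d+1=2K$ and $a_j(i)=EL_j^{2i}/(2i)!>0$. Put $b_j(0)=0$ and $b_j(i)=a_j(i-1)/a_j(i)$ for $i\ge1$.

Take the coefficient of $s_2^{2i_2}s_3^{2i_3}s_4^{2i_4}$ in (11) and divide it by $a_2(i_2)a_3(i_3)a_4(i_4)$. This shows that
$$b_2(i_2)+b_3(i_3)+b_4(i_4)\quad\text{is constant on}\quad i_2+i_3+i_4=K .$$
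Comparing the triples $(i+1,0,K-i-1)$ and $(i,1,K-i-1)$ gives $b_2(i+1)=b_2(i)+b_3(1)=b_2(i)+2$. Hence $a_2(i)=1/(2^ii!)$ for $i\le K$, and likewise for the other two instruments.

All three variables therefore have normal moments through order $d+1$. As one of them is nonnormal, the orders of the nonzero elements of $V_J$ are bounded. Truncation at a fixed degree is then injective on $V_J$. □

**LEMMA 2** *Let $\xi_1,\dots,\xi_p$ be distinct complex numbers, and let $A_j(s)$ and $B_j(t)$ be nonzero formal series in one variable. Then*
$$\sum_{j=1}^pA_j(s)B_j(t)\,e^{\xi_j\delta(s^2+t^2)}\ne0 .$$

*Proof.* Suppose that the sum vanishes. Put
$$D(\omega,t)=\frac{c\big(\sqrt{1+\omega^2t^2}-1\big)}{\omega}=c\big(\tfrac12\omega t^2-\tfrac18\omega^3t^4+\cdots\big).$$
With $\omega(s)=(1+s^2)^{-1/2}$, we have $\delta(s^2+t^2)=\delta(s^2)+D(\omega(s),t)$.

The coefficient of $t^l$ in $B_j(t)e^{\xi_jD(\omega,t)}$ is a polynomial $v_{lj}(\omega)$. The matrix $(v_{lj}(\omega(s)))$ annihilates the nonzero vector $(A_j(s)e^{\xi_j\delta(s^2)})_j$, so all its $p\times p$ minors vanish. Since $\omega(s)$ is not constant, these minors vanish identically in $\omega$. Thus there are polynomials $\pi_j(\omega)$, not all zero, such that
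$$\sum_j\pi_j(\omega)B_j(t)e^{\xi_jD(\omega,t)}=0 .$$
Discard the indices with $\pi_j=0$.

Now expand in powers of $\omega$. The coefficients of $\pi_j(\omega)e^{\xi_jD(\omega,t)}$ are polynomials in $t$. The same argument with minors provides polynomials $q_j(t)$, not all zero, such that
$$\sum_j\pi_j(\omega)q_j(t)e^{\xi_jD(\omega,t)}=0 .$$

This is an identity between convergent series. Fix a small $\omega>0$ at which no $\pi_j$ vanishes, and continue the identity analytically to $\operatorname{Re}t>0$. Along a ray in this half-plane, $D(\omega,t)=ct+O(1)$. Choose the ray so that the numbers $\operatorname{Re}(\xi_jt)$ are distinct. One nonzero term then dominates all the others, which is a contradiction. □

**LEMMA 3** *Let $J$ have three elements, and let $g\in V_J$ be nonzero. If the derivative $g^{(w)}$ belongs to $V_J$ for infinitely many $w$, then $L_j$ is normal for every $j\in J$.*

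*Proof.* Suppose not. By Lemma 1 these derivatives are linearly dependent, so $g$ solves a linear differential equation with constant coefficients. Hence
$$g(a)=\sum_j\pi_j(a)e^{\xi_ja},$$
a finite sum with distinct $\xi_j$ and nonzero polynomials $\pi_j$.

Suppose first that $g$ is a polynomial, of degree $d$. For $i\in J$, the identity $Eg(\delta(t^2)-tL_i)=0$ extends analytically to all real $t$. Dividing by $|t|^d$ and letting $t\to\pm\infty$ gives
$$E(c-L_i)^d=E(c+L_i)^d=0.$$
This is impossible, because $(c-u)^d+(c+u)^d>0$ for all real $u$.

Otherwise $\rho=\max|\xi_j|$ is positive. Let $l$ be the largest degree of a $\pi_j$ with $|\xi_j|=\rho$. We have
$$g^{(w)}=\sum_je^{\xi_ja}(\xi_j+\partial_a)^w\pi_j .$$
Along a subsequence of the given $w$, the series $g^{(w)}/\big(\rho^w\binom wl\big)$ therefore converges coefficientwise to a nonzero sum $\sum c_je^{\xi_ja}$ with constants $c_j$.

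This limit belongs to $V_J$, since each coefficient in (7) depends on finitely many coefficients of $g$. Keeping two indices $i,i'\in J$ and setting the third variable to zero, we get
$$\sum_jc_jM_i(-\xi_js)M_{i'}(-\xi_jt)\,e^{\xi_j\delta(s^2+t^2)}=0 .$$
This contradicts Lemma 2. □

The derivatives needed in Lemma 3 will come from the complex portfolios
$$Z_\theta=L_5\cos\theta+L_6\sin\theta+\mathrm i\,L_7\qquad(\theta\in\mathbb R),$$
whose positions have squares summing to zero. Let $\Omega$ be the set of integers $w\ge0$ such that $EZ_\theta^w\ne0$ for some $\theta$.

**LEMMA 4** *If $\Omega$ is finite, then $M_j(t)=e^{vt^2/2}P_j(t)$ for $j=5,6,7$, with polynomials $P_j$ and a common $v>0$.*

*Proof.* Put $K_j=\log M_j$. By independence,
$$K_5(t\cos\theta)+K_6(t\sin\theta)+K_7(\mathrm it)=\log\Pi(t,\theta),\tag{12}$$
where $\Pi(t,\theta)=\sum_{w\in\Omega}EZ_\theta^w\,t^w/w!$ is a polynomial in $t$. Differentiating twice in $\theta$ at 0 shows that $t^2-tK_5'(t)$ is a rational function. Thus $K_5'$ is rational. The same calculation at $\theta=\pi/2$ applies to $K_6'$, and then (12) shows that $K_7'$ is rational. None of the three has a pole at 0.

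Now differentiate (12) in $t$. For all but finitely many $\theta\in(0,\pi/2)$, the three terms on the left have no pole in common. The right side has only simple poles, with positive integer residues, and it vanishes at infinity. It follows that $M_j=P_je^{Q_j}$ for polynomials with $P_j(0)=1$ and $Q_j(0)=0$, and that
$$Q_5(t\cos\theta)+Q_6(t\sin\theta)+Q_7(\mathrm it)=0 .$$
For $N\ge1$, the functions $\cos^N\theta$, $\sin^N\theta$, and 1 are linearly independent unless $N=2$. Hence all three $Q_j$ equal $vt^2/2$ for a common $v$.

The moment series are thus entire, and they are the true moment generating functions. They are real on the real axis, so $v$ is real. The characteristic function $e^{-vt^2/2}P_j(\mathrm it)$ tends to zero by (A1), so $v>0$. □

**LEMMA 5** *If $\Omega$ is finite and $r_2(x)=c|x|$ for $x>0$, then at least two of $L_5,L_6,L_7$ are normal.*

*Proof.* Use Lemma 4, and write $P_5(x_5)P_6(x_6)P_7(x_7)=\sum_Np_N(x)$, with $p_N$ homogeneous of degree $N$. For a portfolio of these three instruments with $|x|=1$, the density of $x^{\mathsf T}L/\sqrt v$ is $\gamma\sum_Nv^{-N/2}p_N(x)H_N$. The identity $P(x^{\mathsf T}L\le c)=\beta$ therefore says that
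$$\sum_{N\ge1}v^{-N/2}H_{N-1}(c/\sqrt v)\,p_N(x)\tag{13}$$
is constant on an open part of the unit sphere. After subtraction of that constant, (13) is divisible by $x^{\mathsf T}x-1$. Its highest nonzero homogeneous part, if there is one, must then vanish on the complex cone $x^{\mathsf T}x=0$.

Suppose that two or more of the $P_j$ are nonconstant, and let $w$ be the sum of their degrees. The polynomial $p_w$ is a nonzero monomial, so it does not vanish identically on the cone. Hence $H_{w-1}(c/\sqrt v)=0$.

For each nonconstant $P_j$, take the difference between its two highest exponents, and let $l$ be the least of these differences. Then $1\le l<w$, and the next nonzero homogeneous part after $p_w$ is
$$p_{w-l}(x)=p_w(x)\sum_je_jx_j^{-l},$$
with constants $e_j$ that are not all zero. If $e_j\ne0$, the sum is unbounded as $x_j\to0$ on the cone while the other two coordinates tend to 1 and $\mathrm i$. So $p_{w-l}$ does not vanish identically on the cone either, and $H_{w-l-1}(c/\sqrt v)=0$. This contradicts (3). Hence at least two of the $P_j$ are constant. □

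*Proof of Theorem 2.* Sufficiency, with $c=z$, follows from (4). For necessity, we first show that some instrument is normal. If $\Omega$ is finite, this follows from Lemma 5.

If $\Omega$ is infinite, put $g=h'$, which is nonzero because $h''(0)>0$. Apply (8) with $J=\{2,\dots,7\}$ and substitute
$$(s_5,s_6,s_7)=t\,(\cos\theta,\sin\theta,\mathrm i).$$
These three positions contribute nothing to $s^{\mathsf T}s$. By independence and the binomial formula, (8) becomes
$$\sum_{w\ge0}\frac{(-t)^w}{w!}\,EZ_\theta^w\;T_{\{2,3,4\}}\,g^{(w)}=0 .$$
Thus $g^{(w)}\in V_{\{2,3,4\}}$ for every $w\in\Omega$, including $w=0$. By Lemma 3, the variables $L_2,L_3,L_4$ are normal.

In either case the market contains a normal instrument. Relabel it as the first. Proposition 4 then gives (a) or (b). □

## REFERENCES

Beukers, F. (2006). A refined version of the Siegel–Shidlovskii theorem. *Annals of Mathematics*, **163**, 369–379.

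Bobkov, S. G., and Houdré, C. (1999). Characterization of Gaussian measures by the isoperimetric property of half-spaces. *Journal of Mathematical Sciences*, **93**(3).

Braverman, M. Sh. (1985). Characteristic properties of normal and stable distributions. *Theory of Probability and Its Applications*, **30**, 465–474.

Bryc, W. (1995). *The Normal Distribution: Characterizations with Applications*, Lecture Notes in Statistics, Vol. 100. Springer.

Chamberlain, G. (1983). A characterization of the distributions that imply mean–variance utility functions. *Journal of Economic Theory*, **29**, 185–201.

Cornish, E. A., and Fisher, R. A. (1938). Moments and cumulants in the specification of distributions. *Revue de l'Institut International de Statistique*, **5**, 307–320.

Embrechts, P., McNeil, A., and Straumann, D. (2002). Correlation and dependence in risk management: Properties and pitfalls. In: *Risk Management: Value at Risk and Beyond* (ed. M. A. H. Dempster). Cambridge University Press.

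Kwapień, S., Pycia, M., and Schachermayer, W. (1996). A proof of a conjecture of Bobkov and Houdré. *Electronic Communications in Probability*, **1**, 7–10.

Letac, G. (1981). Isotropy and sphericity: Some characterisations of the normal distribution. *Annals of Statistics*, **9**(2), 408–417.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, **44**, 612–618.

Pólya, G. (1923). Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Mathematische Zeitschrift*, **18**, 96–108.

Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, **2**(3), 21–41.

Schur, I. (1929). Einige Sätze über Primzahlen mit Anwendungen auf Irreduzibilitätsfragen, II. *Sitzungsberichte der Preussischen Akademie der Wissenschaften, Physikalisch-Mathematische Klasse*, 370–391.

Schur, I. (1931). Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. *Journal für die reine und angewandte Mathematik*, **165**, 52–58.

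Szegő, G. (1975). *Orthogonal Polynomials*, 4th edn. American Mathematical Society.

Ungar, P. (1954). Freak theorem about functions on a sphere. *Journal of the London Mathematical Society*, **29**, 100–103.
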